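# Temporal Transportability by Design: Optimal Forecasts of Causal Effects under Arbitrary Drift and Unlimited Carry-over

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forastiere, Li and Baccini (2024) identify the effect of a future intervention by a g-computation formula. Their result requires finite carry-over, measurement of all time-varying effect modifiers, time-invariant dynamics and recursive positivity. This article gives a guarantee that needs none of these conditions, provided that the date and length of the study windows are randomized. The forecast is the g-formula corrected by its error in the observed window, and it is exact whenever the g-formula is. In general its mean squared error is $O\{m\log(F+2)/\log n\}$. Here $n$ is the length of the calendar, $F$ is the lead time in window lengths, and $m$ counts the versions of past treatment that matter at an average date. A matching lower bound holds for every adaptive procedure. With $N$ units, the minimax risk is of order $\min\{1,\ m\log(F+2)/\log n+1/N\}$. A second bound covers continuous states and scales with the misspecification of the g-formula.

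## 1. Introduction

### 1.1. Background

An evaluation measures what a policy did in one period, while the decision it informs concerns a later one. Forastiere, Li and Baccini (2024), hereafter FLB, formalized this problem. Their main result, Proposition 3, writes a future mean potential outcome as a g-computation functional of the past data. Besides consistency, it requires:

- finite carry-over of treatment (their Assumption 4);
- temporal transportability of potential outcomes given the measured history (Assumption 6);
- time-invariant transition laws for the measured modifiers (Assumption 7);
- recursive positivity, so that future histories stay in the support of past ones.

FLB point out that viral mutations and changes in behavior can invalidate these conditions, and they call for ways to quantify the consequences.

Related work replaces these conditions with other links between past and future. Parikh et al. (2026) assume separable temporal effects and use anchor trials run at the target time. Shen (2026) assumes that latent time factors obey a fixed linear recurrence. Tran, Bibaut and Kallus (2023) extrapolate with stationary Markov dynamics. Hu and Wager (2023) allow hidden states under time homogeneity and mixing.

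A separate literature needs no such link. Drucker (2013) showed that the next window average of any bounded sequence of length $n$ can be predicted with mean squared error $O(1/\log n)$, if the forecaster randomizes the window. Qiao and Valiant (2019) proved that this rate is optimal and extended it to other statistics of a sequence. A causal effect with carry-over, however, depends on two dates: when the treatment starts and when the outcome is measured. For general arrays of this kind, the analogue of Drucker's theorem is false (Theorem 3 below).

### 1.2. Objectives

The aim is to determine how much of FLB's conclusion survives when all four conditions are removed. There are three contributions.

1. Theorem 1 bounds the error of a calibrated g-formula for arbitrary bounded potential outcomes. The bound depends on the potential outcomes only through a count of treatment versions, called the memory.
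2. Theorem 2 gives a bound that tends to zero with the misspecification of the g-formula, and allows continuous states.
3. Theorem 3 shows that Theorem 1 is optimal jointly in the calendar length, the memory and the lead time.

For memory one and a fixed lead time, the rate is that of Drucker and of Qiao and Valiant. To my knowledge, the results for two-date arrays and the sharp dependence on memory and lead time are new.

The gain has a price. The windows must be randomized, and outside FLB's conditions the conclusion is approximate. Section 6 shows that neither feature can be avoided.

Section 2 sets up notation and Section 3 gives an example. Sections 4 and 5 treat finite and unlimited carry-over. Section 6 gives the lower bounds and Section 7 concludes. Proofs are in the Appendix.

## 2. Notation and Set Up

There are units $i=1,\dots,N$ and dates $t=1,\dots,n$. As in FLB, units do not interfere and expectations are conditional on baseline covariates. Intervals are sets of integers. The letter $C$ denotes a universal constant whose value may change.

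Fix an intervention protocol, such as a one-day event or a sustained restriction. Let $Y_{it}(s)\in[0,1]$ be the outcome at date $t$ if the protocol is launched at date $s$, and let $Y_{it}(\infty)$ be the outcome if it is never launched. These agree when $t<s$. For $1\le s<t\le n$, define
$$
x_i(s,t)=Y_{it}(s)-Y_{it}(\infty),\qquad \tau(s,t)=\frac1N\sum_{i=1}^N\mathbb E\,x_i(s,t).
$$

Fix an integer $F\ge0$, put $g=F+6$, and assume throughout that $n\ge g^2$. An origin $u$ and a length $\ell$ define the blocks
$$
I_a=I_a(u,\ell)=(u+(a-1)\ell,\ u+a\ell],\qquad a=1,\dots,g.
$$
For an array $x$ and $a<b$, let $x_{a,b}=x_{a,b}(u,\ell)$ be the mean of $x$ over $I_a\times I_b$.

The past treatment and outcome windows are $I_1$ and $I_3$. Observation ends at $T=u+3\ell$. After a gap of $F$ blocks come the future treatment and outcome windows $I_{g-2}$ and $I_g$. Each pair is separated by a latency block. The past and future effects are
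$$
\mathrm{ATT}_P=\tau_{1,3},\qquad \mathrm{ATT}_F=\tau_{g-2,g}.
$$
Both refer to a first launch of the protocol. The past effect involves no transport across time. It is identified at date $T$ by a randomized pilot, or by sequential ignorability and treatment positivity.

Let $\tau^0$ be a *working forecast* of the array $\tau$, fixed before the windows are chosen. The leading choice is FLB's g-formula, fitted to data from before date 1. The choice $\tau^0=0$ is also allowed. The **calibrated g-formula** is
$$
\Psi=\tau^0_{g-2,g}+\bigl(\mathrm{ATT}_P-\tau^0_{1,3}\bigr).
$$
Its error is
$$
\Psi-\mathrm{ATT}_F=(\tau-\tau^0)_{1,3}-(\tau-\tau^0)_{g-2,g}. \tag{1}
$$
Whenever the g-formula is correct, $\Psi=\mathrm{ATT}_F$ for every choice of windows.

**Assumption 1 (Randomized windows).** *Let $K=\lfloor\log_2(n/g)\rfloor$. The pair $(u,\ell)$ is drawn uniformly from*
$$
\{0,\dots,\lfloor n/2\rfloor\}\times\{1,2,4,\dots,2^{K-1}\},
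$$
*independently of the potential outcomes.*

The investigator can enforce this assumption. Write $\mathbb E_W$ for expectation over the draw. Write $\sum^*$ for the sum over $\ell=2^k$, $0\le k<K$, and $0\le u\le n-g\ell$. Since $g\ell\le n/2$ and $K\ge\frac14\log_2n$, every function $\Delta(u,\ell)$ satisfies
$$
\mathbb E_W\Delta^2\le\frac{C}{n\log n}\sum\nolimits^*\Delta^2. \tag{2}
$$
Note also that $\log g\le3\log(F+2)$.

## 3. A Motivating Example: Restrictions during a Changing Epidemic

Consider FLB's example of restrictions and COVID-19 mortality. A new variant can change both the effect of a restriction and the evolution of the measured covariates. It can also take those covariates to values never seen before. Both transportability assumptions and recursive positivity then fail.

Finite carry-over can fail too. An early restriction may move an area into a lasting state, such as widespread remote work, that a later restriction would not have produced. The launch date then matters indefinitely.

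It may still be reasonable to suppose that the launch date acts through a small number of such states. The results below need no more than this. The states may be unmeasured, and the laws governing them may change at every date.

## 4. Predicting the Impact of a Treatment with Finite Carry-over

Under FLB's Assumption 4, the outcome at date $t$ has just two potential values, indexed by a binary summary of recent treatment. Let $\tau(t)$ be their mean contrast, and set $\tau(s,t)=\tau(t)$. Then $\mathrm{ATT}_F$ is FLB's estimand with future outcome window $I_g$. Let $\tau^0(t)$ be the prediction of their g-formula.

**Proposition 1 (Calibration under finite carry-over).** *Let $\nu^2=n^{-1}\sum_t\{\tau(t)-\tau^0(t)\}^2$. Under Assumption 1,*
$$
\mathbb E_W(\Psi-\mathrm{ATT}_F)^2\le C\nu^2\,\frac{\log(F+2)}{\log n}.
$$

The conclusion of FLB's Proposition 3 is the case $\nu=0$. When their conditions fail, calibration leaves only a fraction $O\{\log(F+2)/\log n\}$ of the mean squared bias, whatever its source. For fixed $F$, this is essentially Drucker's theorem applied to the residuals.

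## 5. Predicting the Impact of a Treatment with Unlimited Carry-over

### 5.1. Memory of the potential outcomes

For an array $x$ and a date $1\le c\le n$, the *cut matrix* is
$$
\bigl[x(s,t)\bigr]_{1\le s\le c<t\le n}.
$$
Let $M_c(x)$ be its number of distinct rows, with $M_n(x)=1$. Two past launch dates count as the same version of treatment if they give the same outcomes after $c$. Define the **memory** by
$$
m(x)=\frac1n\sum_{c=1}^nM_c(x),\qquad m=\frac1N\sum_{i=1}^N\mathbb E\,m(x_i).
$$

The setting of Section 4 has $m=1$. For a more general example, suppose that a one-day or sustained treatment $Z_{it}$ acts through a state with $d$ values:
$$
S_{it}=f_{it}(S_{i,t-1},Z_{it}),\qquad Y_{it}=h_{it}(S_{it}). \tag{3}
$$
The random functions $f_{it}$ and $h_{it}$ may have any joint law. They absorb all measured and unmeasured modifiers that treatment does not affect, and these may be continuous, non-Markov and non-stationary. Given the functions, a row of the cut matrix is determined by $S_{ic}$, so $m\le d$. Carry-over may last forever, and no mixing is implied.

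Say that the working forecast has memory at most $m_0$ if $\tau^0=\mathbb E\,x^0$ for a random array with $|x^0|\le1$ and $\mathbb E\,m(x^0)\le m_0$. A g-formula that simulates a model of the form (3) has $m_0\le d$. The zero forecast has $m_0=1$.

### 5.2. Predicting the impact on future observations

**Theorem 1 (Temporal transportability by design).**

*(i) Every array with $|x|\le1$ satisfies, for all block indices $a<b$ and $a'<b'$,*
$$
\sum\nolimits^*(x_{a,b}-x_{a',b'})^2\le C\,n\,m(x)\log g. \tag{4}
$$

*(ii) Under Assumption 1, for any potential outcomes in $[0,1]$ and any working forecast of memory at most $m_0$,*
$$
\mathbb E_W(\Psi-\mathrm{ATT}_F)^2\le C\,(m+m_0)\,\frac{\log(F+2)}{\log n}.
$$

The right side of (4) does not grow with the number of window lengths in the sum. Past and future effects can therefore differ substantially at only a limited number of time scales, and a random scale is unlikely to be one of them.

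The result does not follow by applying the one-sequence theorem to each row. The outcome windows are tied to the launch date of the row, so their position within that row is not random. The proof instead follows how versions of treatment merge over time.

*Remark 1 (Other estimands).* Inequality (4) holds unit by unit, so it applies to any subpopulation. It also compares any two pairs of blocks. Taking $(a,b)=(1,3)$ and $(a',b')=(4,g)$ forecasts an effect at a lag longer than any observed. By convexity, windows made of several blocks are covered as well, provided the treatment window precedes the outcome window.

### 5.3. Continuous states and nearly correct models

The memory can be large when treatment acts through a continuous state. Theorem 1 also gives no credit to a working forecast that is nearly correct. The next result addresses both points.

**Theorem 2 (Calibration under low rank).** *Suppose that $|\tau-\tau^0|\le\nu$ and that every cut matrix of $\tau-\tau^0$ has rank at most $r$. Under Assumption 1,*
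$$
\mathbb E_W(\Psi-\mathrm{ATT}_F)^2\le C\nu^2\,r\,\frac{\log(F+2)\,\log\log n}{\log n}.
$$

For example, suppose that a one-day or sustained treatment acts through a $d$-dimensional linear state equation with a linear outcome equation. The coefficients are non-random and common to the units, but may change arbitrarily with $t$. Future mean outcomes are affine in the mean state at the cut, so the cut ranks of $\tau$ are at most $d+1$. If the working model has the same form, then $r\le2d+2$.

## 6. Limits of Temporal Transportability by Design

A *procedure* may assign treatments adaptively and may randomize. It stops at a date $T$ chosen from the data observed so far. It then announces an integer $\ell\ge1$ with $T+(F+3)\ell\le n$, and forecasts the mean of $\tau$ over $A\times B$, where
$$
A=T+(F\ell,(F+1)\ell],\qquad B=T+((F+2)\ell,(F+3)\ell]. \tag{5}
$$
The design of Section 2 is one such procedure. Let $\mathcal R(n,N,m,F)$ be the minimax mean squared error over all procedures, for $N$ independent units with memory at most $m$.

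**Theorem 3 (Minimax risk).** *For all integers $N,m\ge1$ and $F\ge0$ with $n\ge(F+6)^2$,*
$$
\mathcal R(n,N,m,F)\asymp\min\left\{1,\ \frac{m\log(F+2)}{\log n}+\frac1N\right\},
$$
*with universal constants.*

*Moreover, for every $0<\nu\le\frac12$ and every procedure, there are non-random potential outcomes with $|\tau|\le\nu$ and $\max_cM_c(\tau)\le m$ for which the mean squared error is at least*
$$
\frac{\nu^2}{288}\min\left\{1,\ \frac{m\log(F+2)}{\log n}\right\}. \tag{6}
$$
*The lower bounds hold even if all potential outcomes up to the current date are revealed.*

For $m=1$, the arrays used in (6) do not depend on $s$. Taking $\tau^0=0$ shows that Proposition 1 is optimal. The rank of a matrix is at most its number of distinct rows, so Theorem 2, together with the trivial bound $4\nu^2$, is optimal up to the factor $\log\log n$.

Uniformly consistent forecasting is thus possible exactly when $N\to\infty$ and $m\log(F+2)=o(\log n)$.

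*Remark 2 (The window length must vary).* Suppose that $\ell$ is fixed in advance. Divide the calendar into cells of length $\ell$, and give the effect $\tau(t)$ an independent fair value $\pm\frac12$ on each cell. The window $B$ meets at most two cells, and both begin after $T$. The mean squared error is then at least $1/8$, although $m=1$.

## 7. Conclusions and Discussion

The table summarizes the guarantees. All rows but the first use randomized windows and the calibrated g-formula.

| Result | Carry-over | Transportability and recursive positivity | Order of the squared transport error |
|---|---|---|---|
| FLB, Proposition 3 | finite | required | $0$ |
| Proposition 1 | finite | not required | $\nu^2\log(F+2)/\log n$ |
| Theorem 1 | unlimited, memory $m$ | not required | $(m+m_0)\log(F+2)/\log n$ |
| Theorem 2 | unlimited, residual rank $r$ | not required | $\nu^2r\log(F+2)\log\log n/\log n$ |

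One formula is therefore justified in two ways. It is exact when the structural assumptions make the g-formula correct, and it is approximately valid by design when they do not.

The design guarantee improves only logarithmically with the calendar, and the constants have not been optimized. It will not give narrow intervals in a short study. Theorem 3 shows that the slow rate belongs to the problem: any faster guarantee must rest on further assumptions. The guarantee is also an average over the draw of the windows, and does not apply to a date selected because a crisis has begun. I do not know whether the factor $\log\log n$ in Theorem 2 can be removed.

## Appendix: Proofs

Sums over $\ell$ run over $1,2,4,\dots,2^{K-1}$.

### A.1. Proof of Proposition 1

The following is a standard Littlewood–Paley estimate, with the dependence on $g$ made explicit. Write $\bar y(I)$ for the mean of a sequence $y$ over $I$.

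**Lemma 1.** *For every square-summable $y:\mathbb Z\to\mathbb R$ and $1\le a,b\le g$,*
$$
\sum_\ell\sum_{u\in\mathbb Z}\{\bar y(I_a)-\bar y(I_b)\}^2\le C\log g\sum_ty(t)^2.
$$

*Proof.* As a function of $u$, the difference is a convolution of $y$. At frequency $0<|\theta|\le\pi$, its multiplier has squared modulus
$$
\frac{\sin^2(\ell\theta/2)}{\ell^2\sin^2(\theta/2)}\cdot4\sin^2\frac{(a-b)\ell\theta}{2}
\le\min\left\{(g\ell\theta)^2,\ 4,\ \frac{4\pi^2}{(\ell\theta)^2}\right\}.
$$
The terms with $\ell|\theta|\le1/g$ or $\ell|\theta|\ge1$ are dominated by geometric series with bounded sums. At most $1+\log_2g$ terms remain. Parseval's identity gives the claim. ∎

Apply Lemma 1 to $y=\tau-\tau^0$, extended by zero, with $(a,b)=(3,g)$. Proposition 1 follows from (1) and (2). ∎

### A.2. Proof of Theorem 1

Part (ii) follows from part (i). Apply (4) to each realization of $x_i$ and $x^0$, and use Jensen's inequality, (1) and (2).

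For part (i), put $\mathcal M=\sum_{c=1}^nM_c(x)=n\,m(x)$. Choose $G=2^p$ with $2g\le G<4g$. It suffices to prove, for $a<b\le g$,
$$
\sum\nolimits^*(x_{a,b}-x_{a,g})^2\le Cp\mathcal M,\qquad
\sum\nolimits^*(x_{a,g}-x_{1,g})^2\le Cp\mathcal M, \tag{7}
$$
since these compare every $x_{a,b}$ with $x_{1,g}$.

The labeling in Step 1 is the elder rule of persistent homology (Edelsbrunner and Harer 2010). Telescoping entropy across scales, as in Step 5, is a familiar device; see Hochman and Shmerkin (2012).

**Step 1. Labeling the versions of treatment.** For $1\le s\le c\le n$, let $\lambda_c(s)$ be the earliest date whose row at cut $c$ equals that of $s$. Call $d$ a *leader* at $c$ if $\lambda_c(d)=d$. Equal rows stay equal, so
$$
\lambda_{c'}(s)=\lambda_{c'}(\lambda_c(s))\le\lambda_c(s)\qquad(c\le c'\le n).
$$
Each date $d$ is therefore a leader on an interval of cuts $[d,d+L_d)$, possibly empty. Counting leaders at each cut gives
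$$
\sum_dL_d=\mathcal M.
$$
Date 1 is always a leader, and $d+L_d\le n$ for $d\ge2$.

Let $\rho_c(s)$ be the number of leaders at $c$ that are at most $\lambda_c(s)$. It is non-increasing in $c$, and it decreases strictly whenever $\lambda_c(s)$ changes. Call $(s,c)$ a *drop* if $c>s$ and $\rho_c(s)<\rho_{c-1}(s)$. Since $\rho_s(s)\le M_s(x)$, there are at most $\mathcal M$ drops.

For all other integers $s\le c$, that is, when $s\le0$ or $c>n$, set $\lambda_c(s)=\rho_c(s)=1$. This creates no drops, and later labels remain functions of earlier ones.

**Step 2. Counting drops.** For $v\in\mathbb Z$, let $\phi(v,\ell)$ be the fraction of dates $s\in(v,v+\ell]$ that have a drop $(s,c)$ with $v+\ell<c\le v+2G\ell$.

Fix a drop and put $D=c-s$. It contributes only if $\ell>D/(2G)$. For each such $\ell$ it contributes $1/\ell$ to at most $\min(D,\ell)$ values of $v$, because $s\le v+\ell<\min(c,s+\ell)$. Since
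$$
\sum_{\ell>D/(2G)}\frac{\min(D,\ell)}{\ell}\le p+3,
$$
it follows that
$$
\sum_\ell\sum_v\phi(v,\ell)\le(p+3)\mathcal M. \tag{8}
$$

**Step 3. Moving the outcome window.** For $2\le t\le n$ and $j\le M_{t-1}(x)$, let $y_j(t)=x(d,t)$, where $d$ is the $j$-th smallest leader at $t-1$. Set $y_j(t)=0$ otherwise. Then
$$
x(s,t)=y_{\rho_{t-1}(s)}(t),\qquad \sum_j\sum_ty_j(t)^2\le\mathcal M.
$$
For all but a fraction $\phi(u+(a-1)\ell,\ell)$ of the dates $s\in I_a$, the index $\rho_{t-1}(s)$ is constant over $t\in I_b\cup I_g$. Jensen's inequality over $s$ gives
$$
(x_{a,b}-x_{a,g})^2\le\sum_j\{\bar y_j(I_b)-\bar y_j(I_g)\}^2+4\phi(u+(a-1)\ell,\ell).
$$
Lemma 1 and (8) yield the first inequality in (7).

**Step 4. Entropy lost when versions merge.** For an interval $I$ ending at or before $c$, let $\mu_c(I)$ be the law of $\lambda_c(S)$ with $S$ uniform on $I$. Let $H$ denote Shannon entropy in nats, and put
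$$
h(v,\ell)=H\bigl(\mu_{v+2\ell}((v,v+\ell])\bigr),\qquad e(\ell)=\sum_{v\in\mathbb Z}h(v,\ell).
$$
For every positive integer $\ell$,
$$
0\le e(\ell)\le\sum_{c=1}^n\log M_c(x)\le\mathcal M. \tag{9}
$$

Let $z(v,\ell)$ count the dates $d\ge2$ with
$$
d\le v+\ell,\qquad v+2\ell<d+L_d\le v+2G\ell.
$$
Take $S$ uniform on $(v,v+\ell]$ and $v+2\ell\le c\le v+2G\ell$. The label $\lambda_{v+2\ell}(S)$ is either $\lambda_c(S)$ or one of these $z(v,\ell)$ dates. Its conditional entropy given $\lambda_c(S)$ is thus at most $\log(1+z)\le z$. Hence
$$
H\bigl(\mu_c((v,v+\ell])\bigr)\ge h(v,\ell)-z(v,\ell). \tag{10}
$$

A date $d$ is counted only when $\ell<L_d$, and then for at most $\min(L_d,2G\ell)$ values of $v$. Summing over dyadic $\ell$ gives at most $(p+3)L_d$. Therefore
$$
\sum_\ell\sum_vz(v,\ell)\le(p+3)\mathcal M. \tag{11}
$$

**Step 5. Telescoping over scales.** For $w\in\mathbb Z$, split $J=(w,w+G\ell]$ into the blocks $J_j=(v_j,v_j+\ell]$, where $v_j=w+(j-1)\ell$ and $1\le j\le G$. Put $c'=w+2G\ell$ and
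$$
\delta_j=\|\mu_{c'}(J_j)-\mu_{c'}(J)\|_1.
$$
The law $\mu_{c'}(J)$ is the average of the laws $\mu_{c'}(J_j)$, and its entropy is $h(w,G\ell)$. The entropy of an average, minus the average entropy, is the average Kullback–Leibler divergence from that average. Pinsker's inequality and (10) give
$$
\frac1G\sum_j\delta_j^2\le2\Bigl[h(w,G\ell)-\frac1G\sum_j\{h(v_j,\ell)-z(v_j,\ell)\}\Bigr].
$$
Summed over $w$, the right side is $2\{e(G\ell)-e(\ell)+\sum_vz(v,\ell)\}$. In the sum over $\ell$, the terms $e(G\ell)-e(\ell)$ telescope and leave at most $p$ positive terms. By (9) and (11),
$$
\sum_\ell\sum_w\frac1G\sum_j\delta_j^2\le(4p+6)\mathcal M. \tag{12}
$$

**Step 6. Moving the treatment window.** For $u\in\mathbb Z$, put $c=u+a\ell$ and
$$
\Gamma(u,\ell)=\|\mu_c(I_1)-\mu_c(I_a)\|_1.
$$
If $0\le u\le n-g\ell$, the mean of $x(s,\cdot)$ over $I_g$ is bounded by 1 and depends on $s\le c$ only through $\lambda_c(s)$. Thus $|x_{a,g}-x_{1,g}|\le\Gamma(u,\ell)$.

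In the notation of Step 5, take $u=v_j$ with $j\le G/2$. Then $I_1=J_j$ and $I_a=J_{j+a-1}$. Moving the cut from $c$ to $c'$ changes a label only if a drop occurs. Therefore
$$
\Gamma(v_j,\ell)\le\delta_j+\delta_{j+a-1}+2\phi(v_j,\ell)+2\phi(v_{j+a-1},\ell).
$$
Square, use $\phi^2\le\phi$, average over $j\le G/2$, and sum over $w$ and $\ell$. This gives
$$
\sum_\ell\sum_u\Gamma(u,\ell)^2\le16\sum_\ell\sum_w\frac1G\sum_j\delta_j^2+32\sum_\ell\sum_v\phi(v,\ell).
$$
By (8) and (12), the right side is at most $Cp\mathcal M$. This proves the second inequality in (7). ∎

### A.3. Proof of Theorem 2

The case $\nu=0$ is immediate. Otherwise let $x=(\tau-\tau^0)/\nu$, extended by zero outside the calendar. The extension preserves the bound on the cut ranks. It suffices to prove
$$
\sum\nolimits^*(x_{1,3}-x_{1,g})^2\le C\,n\,r\log g\,\log(K+1). \tag{13}
$$
Indeed, the reflected array $x(n+1-t,n+1-s)$ also has cut ranks at most $r$. For that array, (13) bounds $\sum^*(x_{g-2,g}-x_{1,g})^2$. The theorem then follows from (1) and (2).

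The argument uses the elliptical potential from the bandit literature (Abbasi-Yadkori et al. 2011; Russo and Van Roy 2013), with time scales in place of rounds.

**Step 1. Placing all scales around one cut.** For each $c\in[1,n]$, fix a factorization $x(s,t)=\xi_s^\top\eta_t$ in $\mathbb R^r$, valid for $s\le c<t$. For $0\le k<K$, draw independent offsets $o_k$, uniform on $\{0,\dots,2^k-1\}$, and set $u_k=c-2^k-o_k$.

Among the blocks with origin $u_k$ and length $2^k$, the block $I_1$ ends at or before $c$, while $I_3$ and $I_g$ lie after $c$. Define
$$
\alpha_k=\bar\xi(I_1),\qquad \beta_k=\bar\eta(I_3)-\bar\eta(I_g).
$$
Then $|\alpha_j^\top\beta_k|\le2$ for all $j,k$, and $\alpha_j^\top\beta_j=(x_{1,3}-x_{1,g})(u_j,2^j)$.

**Step 2. The potential.** For $-1\le j<K$, put
$$
\Lambda_j=\frac1K\sum_{k<K}\beta_k\beta_k^\top+\sum_{k\le j}\beta_k\beta_k^\top.
$$
Take inverses and determinants on the span of the $\beta_k$. For $j\ge0$, let $\omega_j=\beta_j^\top\Lambda_j^{-1}\beta_j$, with $\omega_j=0$ if the span is trivial. The matrix determinant lemma gives
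$$
\omega_j=1-\frac{\det\Lambda_{j-1}}{\det\Lambda_j}\le\log\frac{\det\Lambda_j}{\det\Lambda_{j-1}}.
$$
Since $\Lambda_{K-1}=(K+1)\Lambda_{-1}$,
$$
\sum_j\omega_j\le r\log(K+1). \tag{14}
$$
By the Cauchy–Schwarz inequality,
$$
(\alpha_j^\top\beta_j)^2\le\omega_jV_j,\qquad V_j=4+\sum_{k\le j}(\alpha_j^\top\beta_k)^2. \tag{15}
$$

**Step 3. Averaging over the cut.** Fix $j$ and $0\le u\le n-g2^j$. Take $c=u+2^j+o_j$, so that $u_j=u$. On the interval $(u+2^j,\,u+3\cdot2^j]$, let $f(t)$ be the mean of $x(s,t)$ over $s\in I_1(u,2^j)$. Set $f=0$ elsewhere. Then $\sum_tf(t)^2\le2^{j+1}$.

If $g2^k\le2^j$, the outcome blocks at scale $k$ lie in this interval, so
$$
\alpha_j^\top\beta_k=\bar f(I_3(u_k,2^k))-\bar f(I_g(u_k,2^k)).
$$
The origin $u_k$ takes each value with probability at most $2^{-j}$. By Lemma 1, these $k$ contribute at most $C\log g$ to $\mathbb EV_j$. At most $1+\log_2g$ other indices $k\le j$ remain, and each contributes at most 4. Hence $\mathbb EV_j\le C\log g$.

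The left side of the inequality in (15) does not depend on the offsets. Since $\mathbb E(1/V_j)\ge1/\mathbb EV_j$,
$$
(x_{1,3}-x_{1,g})^2(u,2^j)\le C\log g\cdot\mathbb E\,\omega_j.
$$
For fixed $j$ and fixed offsets, the map $u\mapsto c$ is injective into $[1,n]$. Sum over $u$ and $j$, and apply (14) at each cut. This proves (13). ∎

### A.4. Proof of Theorem 3

**Step 1. Upper bound.** Draw the windows as in Assumption 1. Give each unit an independent fair indicator $D_i$. If $D_i=1$, launch the protocol at an independent uniform date in $I_1$. Otherwise leave the unit untreated through $T$. Let $\bar Y_i$ be its mean observed outcome over $I_3$, and forecast with
$$
\frac1N\sum_i(2D_i-1)(2\bar Y_i-1).
$$
Given the windows, this has mean $\mathrm{ATT}_P$ and variance at most $1/N$. Theorem 1 with $\tau^0=0$ bounds its risk by $Cm\log(F+2)/\log n+1/N$. The constant forecast 0 has risk at most 1.

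**Step 2. The sampling term.** Let $\zeta_i$ be independent Bernoulli($\theta$) variables. Set $Y_{it}(s)=\zeta_i$ for $t>s$, and let all other potential outcomes be zero. The memory is 1 and the target is $\theta$ for all windows. Under a uniform prior on $\theta$, the Bayes risk is $1/\{6(N+2)\}$ even when every $\zeta_i$ is observed.

It remains to prove (6). Taking $\nu=\frac12$ there and combining it with this step gives the minimax lower bound.

**Step 3. A random array of memory $m$.** The construction combines $m$ tree processes of the kind used by Qiao and Valiant (2019), each acting on its own range of scales.

A *cell of level $k\ge0$* is an interval $(q2^k,(q+1)2^k]$ with $q\ge0$ an integer. Let $R=\lceil(\log_2n)/m\rceil$. For $j=1,\dots,m$, call level $k$ *active for $j$* if
$$
(j-2)R<k\le(j+1)R.
$$
Let $\sigma_{j,k}^2$ be the number of levels $k'\ge k$ that are active for $j$, divided by $3R$. Thus $\sigma_{j,k+1}\le\sigma_{j,k}\le1$.

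Independently for each $j$, assign values $X_j(Q)$ to cells from the top down, starting with zero at level $(m+1)R+1$. Given its parent, each cell $Q$ of level $k$ independently receives a value in $\{-\sigma_{j,k},\sigma_{j,k}\}$ whose mean is the parent's value. The increment from the parent has conditional mean zero and conditional variance
$$
\sigma_{j,k}^2-\sigma_{j,k+1}^2=\frac{\mathbf 1\{k\text{ is active for }j\}}{3R}.
$$

Let $\kappa(s,t)$ be the lowest level at which $s$ and $t$ share a cell. For $1\le s<t\le n$, put
$$
j(s,t)=\lceil\kappa(s,t)/R\rceil\in\{1,\dots,m\},\qquad x(s,t)=X_{j(s,t)}(\{t\}).
$$
For $s\le c<t$, we have $\kappa(s,t)=\max\{\kappa(s,c),\kappa(c,t)\}$. The row of $s$ at cut $c$ is therefore determined by $\max\{1,\lceil\kappa(s,c)/R\rceil\}$, and $M_c(x)\le m$.

Give every unit the outcomes $Y_{it}(s)=\frac12+\nu x(s,t)$ for $t>s$, and $\frac12$ otherwise. Each realization of $x$ defines a non-random population with $\tau=\nu x$. The law of $x$ serves as a prior.

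**Step 4. Conditional variance of the target.** Fix $T$ and $\ell$. Call a cell *future* if it lies in $(T,\infty)$. Let $\mathcal G_T$ be generated by the values of all other cells and by the procedure's random seed. It determines every potential outcome through date $T$.

With $A$ and $B$ as in (5), let $w_j(Q)$ be the fraction of pairs $(s,t)\in A\times B$ with $j(s,t)=j$ and $t\in Q$. The mean $\bar x$ of $x$ over $A\times B$ is the sum of all increments, weighted by $w_j(Q)$.

The parent of a non-future cell is non-future. Given $\mathcal G_T$, the increments of the future cells, listed from the top down, therefore form a martingale difference sequence with the variances above. Hence
$$
\operatorname{Var}(\bar x\mid\mathcal G_T)=\frac1{3R}\sum_j\ \sum_{\substack{Q\text{ future}\\ \text{level of }Q\text{ active for }j}}w_j(Q)^2. \tag{16}
$$

**Step 5. Bounding the variance for every window.** Define $k_0$ by $2^{k_0}\le\ell<2^{k_0+1}$. On $A\times B$ we have $t-s>\ell$, so $\kappa(s,t)>k_0$.

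The number $\kappa(s,t)-1$ is the largest $k$ such that $[s,t)$ contains a multiple of $2^k$. The span of $A\cup B$ is $3\ell<2^{k_0+3}$, so it contains at most one multiple of $2^{k_0+3}$. Thus $\kappa$ takes at most four values on $A\times B$. Some value $\kappa^*$ is taken on a set $\mathcal S$ containing at least a quarter of the pairs. Put $j^*=\lceil\kappa^*/R\rceil$ and $P=1+\lfloor\log_2(F+2)\rfloor$.

For $(s,t)\in\mathcal S$, the cell of level $k$ containing $t$ is future in each of two cases:

- if $k\le\kappa^*-1$, because the cell lies after $s>T$;
- if $k\le k_0+P-1$, because its length is at most $(F+2)\ell<t-T$.

The interval of levels $[k_0,\max\{\kappa^*-1,\,k_0+P-1\}]$ has at least $P$ elements and contains $\kappa^*-1$. At least $\min(P,R)$ of its elements are within distance $R$ of $\kappa^*$, and these levels are active for $j^*$.

At each such level, $B$ meets at most three cells. The future ones carry total weight $w_{j^*}$ of at least $1/4$, so their squared weights sum to at least $1/48$. By (16),
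$$
\operatorname{Var}(\bar x\mid\mathcal G_T)\ge\frac{\min(P,R)}{144R}\ge\frac1{288}\min\left\{1,\frac{m\log(F+2)}{\log n}\right\}. \tag{17}
$$
The last inequality holds because $P\ge\log_2(F+2)$, and either $R=1$ or $R\le2(\log_2n)/m$.

**Step 6. Adaptive procedures.** The event that the procedure selects a given pair $(T,\ell)$ belongs to $\mathcal G_T$, and on that event its forecast is $\mathcal G_T$-measurable. Its conditional mean squared error there is at least $\nu^2$ times the bound in (17). Summing over $(T,\ell)$ shows that the Bayes risk is at least (6). Some realization of $x$ has risk at least as large. ∎
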